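# Going Below the Byzantine Error Floor in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, a client uses its peers to improve its own model, although some of them may be adversarial. Allouah, El Mrini, Guerraoui, Gupta and Pinot bound the excess risk of such a client. Their bound contains an error floor $\Gamma$, proportional to the adversarial fraction and to the gradient heterogeneity, which it avoids only by reverting to local learning. We show that this floor is not fundamental when the adversaries cannot read the client's own $m$ samples. Under the same assumptions on the losses, we replace $\Gamma$ by the dimension-free quantity $(\Gamma/m)^{1/3}+m^{-1/2}$, and we extend the guarantee to an adversarial majority. Against adversaries who do read the samples, the same algorithm retains the earlier guarantee up to constants. For sub-Gaussian gradients, a polynomial-time algorithm replaces the floor by its geometric mean with the cost of learning a single coordinate locally. Lower bounds show that both new rates are optimal in explicit regimes, and that the floor returns once the client's samples are exposed.

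## 1 Introduction

Federated learning (FL) lets $n$ clients train models together without pooling their data. A client with few samples has much to gain from this, but faces two obstacles. The other clients draw their data from different distributions, and some of them may lie. The obstacles reinforce each other, because a liar can pose as a correct client with unusual data.

**Personalization.** Client $j$ holds a set $S_j$ of $m$ i.i.d. points from a distribution $\mathcal D_j$, independently across clients. Let $\ell(\theta,z)$ be the loss of a parameter $\theta\in\Theta\subset\mathbb R^d$ at a point $z$, assumed differentiable in $\theta$. The risk and the empirical loss of client $j$ are
$$\mathcal R_j(\theta)=\mathbb E_{z\sim\mathcal D_j}\ell(\theta,z),\qquad \mathcal L_j(\theta)=\frac1m\sum_{z\in S_j}\ell(\theta,z).$$
Their averages over a set or multiset $U$ of clients are $\mathcal R_U$ and $\mathcal L_U$. We fix a correct client $i$, the *target*, and study its excess risk $\mathcal E(\theta)=\mathcal R_i(\theta)-\min_\Theta\mathcal R_i$.

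**Robustness.** Suppose that $f<n/2$ clients are adversarial, or Byzantine. Allouah et al. [1] run gradient descent with weight $1-\lambda$ on the local gradient and weight $\lambda$ on a robust aggregate. For the best $\lambda$ and many iterations, their Theorem 1 reads, up to constants and logarithms,
$$\mathcal E\lesssim\min\Big\{\sqrt{\frac pm},\ \ \Phi+\sqrt{\frac{p}{m(n-f)}}+\Gamma_\kappa\Big\},\qquad \Gamma_\kappa=\frac{L\kappa G^2}{\mu^2}.\tag{1}$$
Here $p$ is a pseudo-dimension, $\Phi$ is the discrepancy between the target and the correct clients, $G^2$ is the gradient heterogeneity, and $\kappa\ge f/(n-2f)$ is the robustness coefficient of the aggregation rule. Intermediate values of $\lambda$ gain only constants: their bound is at least a constant times the first entry of (1) when $\lambda\le1/2$, and times the second when $\lambda\ge1/2$.

A floor of order $\kappa G^2$ is unavoidable for a server with no data of its own [4, 5]. The target, however, knows that its own data are correct. We ask how much of the floor these data can remove when they are too few for learning alone.

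### 1.1 Problem Setting

The set $\mathcal C\ni i$ of correct clients is fixed and unknown, and has size $n-f$ with $1\le f\le n-2$. We call the clients other than $i$ *peers*, and write
$$\mathcal P=\mathcal C\setminus\{i\},\qquad h=|\mathcal P|=n-f-1,\qquad \rho=\frac fh,\qquad\tilde\rho=\log(1+\rho).$$

Adversarial clients may collude and send arbitrary messages. They know the algorithm, its random coins, all distributions, the datasets of all peers, and every message sent so far. We call them *omniscient* if they can also read $S_i$, and *blind* otherwise. Blind adversaries may still learn about $S_i$ from what the target broadcasts. The blind model is the one used for the trusted dataset in [7]. The guarantee of [1] covers omniscient adversaries, so we treat both cases.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

### 1.2 Contributions

Let $\Gamma=L\tilde\rho G^2/\mu^2$. Whenever $f<n/2$, we have $\Gamma\le\Gamma_\kappa$.

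1. **A smaller bound under the assumptions of [1] (Theorem 1).** Against blind adversaries, we replace $\Gamma_\kappa$ in (1) by $(\Gamma/m)^{1/3}+\sqrt{(1+\tilde\rho)/m}$. This holds for every $f\le n-2$, with no knowledge of $G$ or $\Phi$. With a safeguard that uses $G$, the same algorithm also satisfies (1) against omniscient adversaries.

2. **Fast rates in polynomial time (Theorem 2).** Let $\Delta^2$ be the heterogeneity of the population gradients and $\sigma^2$ the gradient noise per direction. Up to an additive $\rho\sigma^2/(\mu m)$, blind adversaries cost
$$\frac1\mu\min\Big\{\rho\Delta^2,\ \Delta\sigma\sqrt{\rho/m}\Big\}.$$
Neither the dimension nor the condition number appears. The main tool is a new aggregation rule (Lemma 1).

3. **Lower bounds (Theorem 3).** Both rates are optimal in explicit regimes. Against omniscient adversaries, every algorithm pays $\min\{\rho\Delta^2,d\sigma^2/m\}/\mu$.

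The strongest results we know for personalization under contamination are those of Tian, Li and Avella Medina [6], which are nearly minimax optimal over a broad regime. Their contamination may depend on all clean samples. Items 2 and 3 show that keeping one dataset unread gives a polynomially smaller rate than any algorithm can guarantee against such contamination.

### 1.3 Paper Outline

Section 2 introduces the aggregation rule through mean estimation. Section 3 treats general losses and states the three theorems. Appendix A discusses earlier work, Appendix B collects the results we cite, and Appendix C contains the proofs.

## 2 Warm-up: Mean Estimation with Blind Adversaries

Suppose that $\mathcal D_j$ is a $\sigma$-sub-Gaussian distribution on $\mathbb R^d$ with mean $\nu_j$. Each correct peer reports its sample mean $\hat y_j$, and the target wants to estimate $\nu_i$. Put
$$s=\frac\sigma{\sqrt m},\qquad\bar\nu=\frac1h\sum_{j\in\mathcal P}\nu_j,\qquad\phi=\|\nu_i-\bar\nu\|,\qquad\Delta^2=\frac1h\sum_{j\in\mathcal P}\|\nu_j-\bar\nu\|^2.$$

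A scalar collaboration level treats all directions alike. Following [7], we instead use the local data on a $k$-dimensional subspace and the peers on its complement. We need a subspace outside which the adversaries can do little harm. The following quantity measures that harm.

**Definition 1.** For $0\le k<d$, let $\mathcal Q_k=\{Q:0\preceq Q\preceq I/(k+1),\ \operatorname{tr}Q\le1\}$. For $M\succeq0$, let $\Lambda_k(M)=\max_{Q\in\mathcal Q_k}\operatorname{tr}(QM)$.

By Ky Fan's principle, $\Lambda_k(M)$ is the average of the $k+1$ largest eigenvalues of $M$. It is monotone and subadditive, and
$$\max\Big\{\lambda_{k+1}(M),\frac{\lambda_1(M)}{k+1}\Big\}\le\Lambda_k(M)\le\min\Big\{\lambda_1(M),\frac{\operatorname{tr}M}{k+1}\Big\}.\tag{2}$$

**Algorithm 1 (Subspace aggregation).** The inputs are one vector $x_j$ per peer, the integers $f$ and $k$, and a tolerance $\omega>0$. All sums run over the $n-1$ peers.

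1. Compute a center $c$ with the filter of [3] (Fact 1 in Appendix B), and set $u_j=x_j-c$.
2. For $t>0$, let $Q_t$ maximize $\sum_j\log(t+u_j^\top Qu_j)$ over $\mathcal Q_k$. Put $q_j(t)=u_j^\top Q_tu_j$ and $\chi(t)=\sum_jq_j(t)/(t+q_j(t))$.
3. Start from $t=\omega+\sum_j\|u_j\|^2$. While $t>\omega$ and $\chi(t/2)\le2f$, halve $t$.
4. Set $w_j=\sqrt{t/(t+q_j(t))}$ and $A=\sum_jw_j^2u_ju_j^\top$.
5. Return $\hat x=c+\frac1h\sum_jw_ju_j$ and the orthogonal projector $P$ onto $k$ leading eigenvectors of $A$.

The rule solves logarithmically many concave maximization problems. It needs no bound on the heterogeneity.

**Lemma 1.** *Let $\rho<1$ and $\bar\kappa=6\rho\,\big(1+6\rho/(1-\rho)^2\big)$. Let $\bar x$ and $\Sigma$ be the mean and covariance matrix of $(x_j)_{j\in\mathcal P}$. Whatever the other $f$ inputs are,*
$$\|(I-P)(\hat x-\bar x)\|^2\le\bar\kappa\,\Lambda_k(\Sigma)+2\omega\le\frac{\bar\kappa}{k+1}\operatorname{tr}\Sigma+2\omega.$$

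An $(f,\kappa)$-robust rule has squared error at most $\kappa\operatorname{tr}\Sigma$, and necessarily $\kappa\gtrsim\rho$. For $\rho\le1/2$ we have $\bar\kappa\le78\rho$. Giving up $k$ directions therefore divides the best possible coefficient by $k+1$, up to a constant.

### 2.1 On the Effect of Directional Collaboration

**Proposition 1.** *Let $\rho\le1/2$ and $\omega\le s^2/h$, and let the adversaries be blind. Apply Algorithm 1 to the peers' reports and set $\hat\nu=P\hat y_i+(I-P)\hat x$. Then*
$$\mathbb E\|\hat\nu-\nu_i\|^2\lesssim\phi^2+\frac{ds^2}h+\rho s^2+ks^2+\frac{\rho\Delta^2}{k+1}.$$

**Interpretation.** For $k=\lfloor\sqrt\rho\,\Delta/s\rfloor$,
$$ks^2+\frac{\rho\Delta^2}{k+1}\le2\min\{\rho\Delta^2,\ \sqrt\rho\,\Delta s\}.\tag{3}$$
If this $k$ is at least $d$, the local mean does at least as well. The adversaries can create large uncertainty in a few directions, or small uncertainty in many. The local sample resolves the first kind cheaply, and the second kind does little damage.

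**Comparison with a scalar level.** Consider $(1-\lambda)\hat y_i+\lambda F$, with $\lambda$ fixed and $F$ any function of the peers' reports. Take Gaussian data, two groups of $f$ peers with means $\pm\Delta e_1/\sqrt\rho$, and mean zero for the remaining peers. Either group may be the correct one. With $\nu_i=\bar\nu$, this gives $\nu_i=\pm\sqrt\rho\,\Delta e_1$, while $F$ has the same law in both cases. In one of them, the error is at least
$$(1-\lambda)^2ds^2+\lambda^2\rho\Delta^2\ge\tfrac14\min\{ds^2,\rho\Delta^2\}.$$
When $\rho\Delta^2=ds^2$ and $h\ge\sqrt d$, this is of order $ds^2$, whereas Proposition 1 gives $\sqrt d\,s^2$.

## 3 Classification and General Losses with Adversaries

We now return to the setting of [1]. The binary labels used there play no role in our arguments. The first two assumptions are required almost surely. If they hold only with probability $1-\delta'$, add $\delta'$ to the failure probability in Theorem 1.

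**Assumption 1.** For $j\in\mathcal C$, the function $\mathcal L_j$ is $L$-smooth and $\mu$-strongly convex on $\Theta$.

**Assumption 2.** For all $\theta\in\Theta$, $\ \frac1{|\mathcal C|}\sum_{j\in\mathcal C}\|\nabla\mathcal L_j(\theta)-\nabla\mathcal L_{\mathcal C}(\theta)\|^2\le G^2$.

**Assumption 3.** $\Theta$ is convex and compact.

**Assumption 4.** $\ell$ takes values in $[0,1]$.

Assumption 3 omits the requirement in [1] that minimizers be interior. Let $\Phi\ge\sup_\Theta|\mathcal R_i-\mathcal R_{\mathcal C}|$. Let the integer $p\ge1$ bound the pseudo-dimension of $\{\ell(\theta,\cdot)\}$, which is how pseudo-dimension enters the proof in [1]. For $\delta\in(0,1)$ and $T\ge1$, put
$$u=\log(8/\delta),\qquad\beta=\sqrt{p+u},\qquad\varepsilon_T=\frac{L^2}{\mu^2}\Big(1-\frac\mu{4L}\Big)^T.$$

### 3.1 Algorithm & Optimization Error

A random committee of $K$ peers contains no adversary with probability $e^{-\tilde\rho K}$. About $e^{\tilde\rho K}$ committees therefore include a clean one, whose model has error of order $G^2/K$. Finding an equally good model in this list costs only about $\sqrt{\tilde\rho K/m}$. Algorithm 2 balances these two errors automatically. Below, $c_0$ is the universal constant of Fact 2.

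**Algorithm 2 (Committee selection).** Fix $\theta^0\in\Theta$.

1. For each integer *level* $a$ with $\tilde\rho\le a\le p$, draw $\lceil2ue^a\rceil$ independent committees. Each consists of $\lfloor a/\tilde\rho\rfloor$ peers, sampled uniformly with replacement.
2. For each committee, run $T$ steps of projected gradient descent from $\theta^0$ with step $1/(2L)$, using the plain average of the members' reported gradients. Put the final iterates in a list.
3. *Optional safeguard, for $f<n/2$.* Run the same descent with an $(f,\kappa)$-robust aggregate of all $n$ gradients, and call the result $\theta^{\rm rob}$. This is the algorithm of [1] with $\lambda=1$. Delete from the list all models farther than $10r_*$ from $\theta^{\rm rob}$, where $r_*^2=(\varepsilon_T+\Gamma_\kappa)/L$.
4. Let $\theta^{\rm loc}$ minimize $\mathcal L_i$ over $\Theta$. Let $\tilde\theta$ minimize $\mathcal L_i(\theta)+\sqrt{(a+u)/m}$ over the list, where $a$ is the level of $\theta$. If the list is empty, set $\tilde\theta=\theta^{\rm loc}$.
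5. Return $\hat\theta=\tilde\theta$ if $\mathcal L_i(\tilde\theta)\le\mathcal L_i(\theta^{\rm loc})+2c_0\beta/\sqrt m$, and $\hat\theta=\theta^{\rm loc}$ otherwise.

**Lemma 2.** *Let Assumptions 1–4 hold and fix a level $a$. With probability at least $1-\delta/4$, even against omniscient adversaries, some model $\theta$ of level $a$ satisfies*
$$\mathcal L_{\mathcal P}(\theta)-\min_\Theta\mathcal L_{\mathcal P}\le4\varepsilon_T+\frac{16\,\Gamma}a$$
*and is not deleted by the safeguard.*

### 3.2 Generalization Gap & the Error Floor

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\hat\theta$ be the output of Algorithm 2.*

*(a) Let $1\le f\le n-2$ and let the adversaries be blind. With or without the safeguard, with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta)\lesssim\min\Big\{\frac\beta{\sqrt m},\ \ \varepsilon_T+\Phi+\frac\beta{\sqrt{m(n-f)}}+\Big(\frac\Gamma m\Big)^{1/3}+\sqrt{\frac{\tilde\rho+u}m}\Big\}.$$

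*(b) Let $f<n/2$, let the safeguard be used, and let the minimizer of $\mathcal L_{\mathcal C}$ be interior, as in [1]. Even against omniscient adversaries, with probability at least $1-\delta$,*
$$\mathcal E(\hat\theta)\lesssim\min\Big\{\frac\beta{\sqrt m},\ \ \varepsilon_T+\Phi+\frac\beta{\sqrt{m(n-f)}}+\Gamma_\kappa\Big\}.$$

**Interpretation.** For large $T$, part (b) matches Theorem 1 of [1] at its best $\lambda$, without knowing $\Phi$. Part (a) has a smaller adversarial term as soon as $\Gamma\gg\sqrt{u/m}$. For example, take $p\asymp m$, $\Gamma\asymp1$, $\Phi\le m^{-1/3}$ and $n-f\ge m^{2/3}$. The bound of [1] is then of constant order for every $\lambda$, while part (a) gives $O(m^{-1/3})$.

Part (a) depends on an adversarial majority only through $\tilde\rho=\log\frac{n-1}h$ and the number of correct clients. One may therefore count dissimilar correct peers as adversarial. The bound then holds with the values of $\Phi$ and $G$ of the most favorable group of $n-f$ correct clients containing the target.

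### 3.3 Fast Rates in Polynomial Time

Algorithm 2 uses exponentially many committees. Algorithm 1 gives an efficient alternative when discrepancy and noise are measured through gradients.

**Algorithm 3 (Directional personalized descent).** Fix $\theta^0\in\Theta$ and $0\le k\le d$, and write $S_i=(z_1,\dots,z_m)$. In round $t=1,\dots,m$, the target broadcasts $\theta^{t-1}$, and each correct peer $j$ replies with $\nabla\mathcal L_j(\theta^{t-1})$. The target applies Algorithm 1 to the replies, obtains $(\hat x_t,P_t)$, and sets
$$\theta^t=\Pi_\Theta\Big(\theta^{t-1}-\eta_t\big[P_t\nabla\ell(\theta^{t-1},z_t)+(I-P_t)\hat x_t\big]\Big).$$
For $k=d$, take $P_t=I$. Put $m_0=\lfloor m/2\rfloor$ and $t_0=8L/\mu$. The steps are $\eta_t=1/(2L)$ for $t\le m_0$, and $\eta_{m_0+t}=4/(\mu(t+t_0))$ for $t\ge1$. The output $\bar\theta$ is the average of the iterates $\theta^{m_0+t}$, $t\ge1$, with weights proportional to $t+t_0-1$.

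**Assumption 5.** The map $\theta\mapsto\nabla\ell(\theta,z)$ is $L$-Lipschitz. For all $j\in\mathcal C$ and $\theta\in\Theta$, the vector $\nabla\ell(\theta,z)$ with $z\sim\mathcal D_j$ is $\sigma$-sub-Gaussian with mean $\nabla\mathcal R_j(\theta)$. Moreover, on $\Theta$,
$$\|\nabla\mathcal R_i-\nabla\mathcal R_{\mathcal P}\|\le\phi,\qquad\frac1h\sum_{j\in\mathcal P}\|\nabla\mathcal R_j-\nabla\mathcal R_{\mathcal P}\|^2\le\Delta^2.$$

Let $D$ be the diameter of $\Theta$ and $\Sigma(\theta)$ the covariance matrix of $(\nabla\mathcal L_j(\theta))_{j\in\mathcal P}$. Put $s=\sigma/\sqrt m$, $\ \iota=\log(e+LD\sqrt h/s)$ and $\zeta_m=\mu D^2e^{-\mu m/(12L)}$.

**Theorem 2.** *Let Assumption 3 hold, and let $\mathcal R_i$ be $L$-smooth and $\mu$-strongly convex. Let $\rho<1$ and $m\ge16L/\mu$, and let the adversaries be blind.*

*(a) Suppose that for every $\theta$, under $\mathcal D_i$, $\nabla\ell(\theta,z)$ has mean $\nabla\mathcal R_i(\theta)$ and covariance at most $\sigma^2I$. Then*
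$$\mathbb E\,\mathcal E(\bar\theta)\le\zeta_m+\frac{20ks^2}\mu+\frac6\mu\,\mathbb E\Big[\sup_\Theta\|\nabla\mathcal L_{\mathcal P}-\nabla\mathcal R_i\|^2+\bar\kappa\sup_\Theta\Lambda_k(\Sigma(\theta))+2\omega\Big],$$
*where the last term is absent if $k=d$.*

*(b) Suppose that Assumption 5 holds, $\rho\le1/2$ and $\omega\le s^2/h$. For the better of $k=d$ and $k=\min\{d,\lfloor\sqrt\rho\,\Delta/s\rfloor\}$,*
$$\mathbb E\,\mathcal E(\bar\theta)\lesssim\zeta_m+\frac1\mu\min\Big\{ds^2,\ \ \phi^2+\frac{\iota\,ds^2}h+\rho s^2+\min\{\rho\Delta^2,\sqrt\rho\,\Delta s\}\Big\}.$$

The theorem needs neither a bounded loss nor convexity of the peers' losses. Under Assumption 2, part (a) applies with $\Lambda_k(\Sigma(\theta))\le2G^2/(k+1)$. If $\Delta$ and $\phi$ are unknown, $k$ can be chosen on half of $S_i$ at an additive cost of order $s^2\log\log(4d)/\mu$ (Appendix C.6).

### 3.4 Tightness of the Bounds

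The *Gaussian instances* have $\ell(\theta,z)=\|\mu\theta-z\|^2/(2\mu)$ and $\mathcal D_j=\mathcal N(\nu_j,\sigma^2I_d)$, with $\Theta$ the centered ball of radius $s\sqrt d/\mu$.

**Theorem 3.** *Let $1\le f\le h$, and let $\hat\theta\in\Theta$ be the output of any algorithm.*

*(a) For all $\phi,\Delta>0$, there are a Gaussian instance satisfying Assumption 5 and blind adversaries for which*
$$\mathbb E\,\mathcal E(\hat\theta)\gtrsim\frac1\mu\min\Big\{ds^2,\ \ \phi^2+\frac{ds^2}h+\min\{\rho\Delta^2,\sqrt\rho\,\Delta s,fs^2\}\Big\}.$$

*(b) For all $\Delta>0$, there are a Gaussian instance satisfying Assumption 5 with $\phi=0$ and omniscient adversaries for which*
$$\mathbb E\,\mathcal E(\hat\theta)\gtrsim\frac1\mu\min\{ds^2,\rho\Delta^2\}.$$

*(c) Let $L=\mu$, $f\ge2m$ and $m^{-1/2}\le(\Gamma/m)^{1/3}\le\min\{\rho,\sqrt{(p-1)/m}\}$. There are an instance satisfying Assumptions 1–4, with $\Phi=0$ and pseudo-dimension at most $p$, and blind adversaries for which $\mathcal E(\hat\theta)\gtrsim(\Gamma/m)^{1/3}$ with probability at least $1/32$.*

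Suppose that $\Delta\ge s$, and that either $\Delta\le s\sqrt{fh}$ or $f\ge d$. Then part (a) matches Theorem 2(b) up to constants, apart from the transient $\zeta_m$ and the logarithm $\iota$ on the pooled term. Part (b) shows that blindness is necessary for that rate. Part (c) shows that the cube root in Theorem 1(a) cannot be improved under its hypotheses. The instance in (c) does not satisfy the additional interior condition of [1].

## 4 Conclusion & Future Work

A local dataset that is too small to train a model can still remove most of the error caused by adversarial peers, provided that they cannot read it. Several questions remain open.

- We do not know a polynomial-time algorithm that attains Theorem 1(a) under Assumptions 1–4 alone.
- Our lower bounds have $L=\mu$, so they do not settle whether the condition number is needed in $\Gamma$.
- Theorems 2 and 3 leave a gap of $\rho s^2/\mu$ when $\Delta<s$. They also need not match when $\Delta>s\sqrt{fh}$ and $f<d$.

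## A Related Work

**Personalization under contamination.** The interpolated objective of [1] goes back to Mansour et al. [10]. Duan and Wang [11] handle outlier tasks by shrinking toward a common center. Tian et al. [6] show that such penalties incur a dimension-dependent error, and remove it by filtering. The adversaries in Theorem 3(b) only replace their own datasets as a function of the clean data, so that lower bound applies to this kind of contamination. Toso et al. [12] address heterogeneity through a shared representation, a structure we do not assume. For mean testing, a separation between adversaries who see the clean samples and those who do not was proved in [16].

**Trusted data for Byzantine robustness.** Charikar et al. [8] introduced semi-verified learning, in which trusted data can select from a list of candidates. FLTrust [13] and Bant [14] use trusted data to score updates, and LiD-FL [15] maintains a list of models.

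The work closest to Section 2 is Liu et al. [7], which builds on [9]. The form $P\hat y_i+(I-P)\hat x$ and its use inside gradient descent are theirs. Their clients are identically distributed, and their bound on the error outside the subspace neither decreases with its dimension nor vanishes with $f/n$. Lemma 1 supplies both factors, and both are needed for the rate $\sqrt\rho\,\Delta s$.

**Borrowed techniques.** Algorithm 2 combines random sample consensus [17], Maurey's sampling argument [18] and penalized validation. The weights in Algorithm 1 resemble those of M-estimators of scatter [19], and its choice of scale is in the spirit of adaptive clipping [20]. The step sizes in Algorithm 3 follow [21]. The lower bounds use Assouad's hypercube method.

## B Definitions and Cited Results

A function $F$ is $L$-smooth and $\mu$-strongly convex on $\Theta$ if $F(\theta')-F(\theta)-\langle\nabla F(\theta),\theta'-\theta\rangle$ always lies between $\frac\mu2\|\theta'-\theta\|^2$ and $\frac L2\|\theta'-\theta\|^2$. A random vector $X$ is $\sigma$-sub-Gaussian if $\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The covariance matrix of a finite family is normalized by its size.

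A rule on $n$ vectors is $(f,\kappa)$-robust [2] if, for any $n-f$ of its inputs with mean $\bar x$ and covariance $\Sigma$, its output is within squared distance $\kappa\operatorname{tr}\Sigma$ of $\bar x$. Applying this to $n-f$ zeros and $f$ ones gives $\kappa\ge f/(n-2f)\ge\rho\ge\tilde\rho$.

**Fact 1** (the CAF filter [3]). Let $f<N/2$. There is a polynomial-time rule on $N$ vectors, using only $f$, with the following property. For any $N-f$ of the inputs, with mean $\bar x$ and covariance $\Sigma$, its output $c$ satisfies
$$\|c-\bar x\|^2\le\frac{6f}{N-f}\Big(1+\frac f{N-2f}\Big)^2\lambda_1(\Sigma).$$
For $N=n-1$, the coefficient is $\kappa_0=6\rho/(1-\rho)^2$.

**Fact 2** (uniform deviation). Take $N$ independent points, not necessarily identically distributed, and a class of $[0,1]$-valued functions of pseudo-dimension at most $p$. With probability at least $1-\delta/4$, all empirical averages are within $c_0\beta/\sqrt N$ of their expectations, where $c_0$ is universal. This is the standard consequence of symmetrization, chaining with the packing bound of [22], and the bounded differences inequality.

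**Fact 3** (net argument, [23, Section 4.4]). Let $\Xi_1,\dots,\Xi_K$ be $h\times d$ matrices, each with independent, centered, $s$-sub-Gaussian rows. Then
$$\mathbb E\max_l\|\Xi_l\|_{\rm op}^2\lesssim s^2(h+d+\log K),\qquad\mathbb E\max_l\|\Xi_l^\top\mathbf 1\|^2\lesssim hs^2(d+\log K).$$

## C Proofs

### C.1 Proof of Lemma 1

Let $M=\frac1h\sum_{j\in\mathcal P}u_ju_j^\top=\Sigma+(\bar x-c)(\bar x-c)^\top$ and $\Lambda=\Lambda_k(M)$. By Fact 1 and (2),
$$\Lambda\le\Lambda_k(\Sigma)+\frac{\kappa_0\lambda_1(\Sigma)}{k+1}\le(1+\kappa_0)\Lambda_k(\Sigma).$$
For every $t>0$, the matrix $Q_t$ lies in $\mathcal Q_k$, so
$$\sum_{j\in\mathcal P}q_j(t)=h\operatorname{tr}(Q_tM)\le h\Lambda.\tag{4}$$

**The scale.** Initially $\chi(t)\le\sum_j\|u_j\|^2/t\le1$. Hence the final $t$ satisfies $\chi(t)\le2f$. It also satisfies $t\le\omega$ or $\chi(t/2)>2f$. The adversarial terms of $\chi$ total at most $f$, so (4) gives $\chi(t/2)\le f+2h\Lambda/t$. In both cases,
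$$ft\le2h\Lambda+f\omega.\tag{5}$$

**The spectrum of $A$.** The gradient of the objective of step 2 at $Q_t$ is $A/t$. First-order optimality gives $\operatorname{tr}(AQ)\le\operatorname{tr}(AQ_t)$ for all $Q\in\mathcal Q_k$. Thus, for every unit vector $v$ with $Pv=0$,
$$v^\top Av\le\lambda_{k+1}(A)\le\Lambda_k(A)=\operatorname{tr}(AQ_t)=t\chi(t)\le2ft.$$

**The error.** Write $h(\hat x-\bar x)=\sum_j\alpha_jw_ju_j$, where $\alpha_j=1$ for adversarial $j$ and $\alpha_j=1-1/w_j$ for $j\in\mathcal P$. For $j\in\mathcal P$ we have $w_j\le1$, so $\alpha_j^2\le w_j^{-2}-1=q_j(t)/t$. By (4), $\sum_j\alpha_j^2\le f+h\Lambda/t$. The Cauchy–Schwarz inequality and (5) now give
$$h^2\langle v,\hat x-\bar x\rangle^2\le\Big(\sum_j\alpha_j^2\Big)v^\top Av\le2f(ft+h\Lambda)\le6fh\Lambda+2f^2\omega.$$
Divide by $h^2$ and maximize over $v$. The second inequality of the lemma follows from (2). ∎

Exact maximization is not essential. Any $Q_t\in\mathcal Q_k$ with $\Lambda_k(A)\le\operatorname{tr}(AQ_t)+ft$ gives the same bound multiplied by $3/2$.

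### C.2 Proof of Proposition 1

The pair $(\hat x,P)$ is independent of $S_i$, so $\mathbb E\|P(\hat y_i-\nu_i)\|^2\le ks^2$. By Lemma 1,
$$\|(I-P)(\hat x-\nu_i)\|^2\le2\|\bar x-\nu_i\|^2+2\bar\kappa\Lambda_k(\Sigma)+4\omega,$$
and $\mathbb E\|\bar x-\nu_i\|^2\le\phi^2+ds^2/h$.

Let $\Xi$ have rows $\hat y_j-\nu_j$ for $j\in\mathcal P$, and let $\Sigma_0$ be the covariance of $(\nu_j)_{j\in\mathcal P}$. Then $\Sigma\preceq2\Sigma_0+2\Xi^\top\Xi/h$, so (2) gives
$$\Lambda_k(\Sigma)\le\frac{2\Delta^2}{k+1}+\frac2h\|\Xi\|_{\rm op}^2.\tag{6}$$
By Fact 3, the last term has expectation $\lesssim s^2(1+d/h)$. Adding these bounds and using $\bar\kappa\le78\rho$ proves the claim. ∎

### C.3 An Inexact Gradient Step

**Lemma 3.** *Let $F$ be $L$-smooth and $\mu$-strongly convex on $\Theta$, with minimizer $\theta_F$. Let $\eta\le1/(2L)$ and $\theta^+=\Pi_\Theta(\theta-\eta(\nabla F(\theta)+b+\xi))$. Suppose that $\|b\|\le B$, $\ \mathbb E[\xi\mid\theta,b]=0$ and $\mathbb E\|\xi\|^2\le V$. Then*
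$$\mathbb E[F(\theta^+)-F(\theta_F)]\le\Big(\frac1{2\eta}-\frac\mu4\Big)\mathbb E\|\theta-\theta_F\|^2-\frac1{2\eta}\mathbb E\|\theta^+-\theta_F\|^2+\frac{2B^2}\mu+\eta V.\tag{7}$$
*After $T$ such steps with $\eta=1/(2L)$,*
$$\mathbb E\|\theta^T-\theta_F\|^2\le\Big(1-\frac\mu{4L}\Big)^T\|\theta^0-\theta_F\|^2+\frac{8B^2}{\mu^2}+\frac{2V}{\mu L}.\tag{8}$$

*Proof.* Put $g=\nabla F(\theta)+b+\xi$. The optimality condition of the projection gives
$$2\eta\langle g,\theta^+-\theta_F\rangle\le\|\theta-\theta_F\|^2-\|\theta^+-\theta_F\|^2-\|\theta^+-\theta\|^2.$$
Smoothness and strong convexity give
$$F(\theta^+)-F(\theta_F)\le\langle g-b-\xi,\theta^+-\theta_F\rangle+\tfrac L2\|\theta^+-\theta\|^2-\tfrac\mu2\|\theta-\theta_F\|^2.$$
By Young's inequality,
$$-\langle b+\xi,\theta^+-\theta\rangle\le\eta\|b+\xi\|^2+\tfrac1{4\eta}\|\theta^+-\theta\|^2,\qquad-\langle b,\theta-\theta_F\rangle\le\tfrac{B^2}\mu+\tfrac\mu4\|\theta-\theta_F\|^2.$$
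Combine these inequalities. The coefficient of $\|\theta^+-\theta\|^2$ is $L/2-1/(4\eta)\le0$. Moreover $\mathbb E\langle\xi,\theta-\theta_F\rangle=0$, $\ \mathbb E\|b+\xi\|^2\le B^2+V$ and $\eta\le1/\mu$. This proves (7). Its left side is nonnegative, and unrolling the resulting recursion gives (8). ∎

### C.4 Proof of Lemma 2

Condition on the datasets. Let $\theta_U$ denote the minimizer of $\mathcal L_U$ over $\Theta$, and put $K=\lfloor a/\tilde\rho\rfloor\ge a/(2\tilde\rho)$.

**A good committee exists.** A committee $U$ of level $a$ lies in $\mathcal P$ with probability $(1+\rho)^{-K}\ge e^{-a}$. Given this event, its members are i.i.d. uniform on $\mathcal P$. By Assumption 2, the variance of the gradients over $\mathcal P$ is at most $\frac{h+1}hG^2\le2G^2$. Hence
$$g=\|\nabla\mathcal L_U(\theta_{\mathcal P})-\nabla\mathcal L_{\mathcal P}(\theta_{\mathcal P})\|$$
has conditional second moment at most $2G^2/K$. Call $U$ *good* if it lies in $\mathcal P$ and $g^2\le4G^2/K$. By Markov's inequality, this has probability at least $e^{-a}/2$. The probability that no committee of level $a$ is good is therefore at most $e^{-u}\le\delta/4$.

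**Its model is accurate.** Let $\theta$ be the model of a good committee $U$. Strong convexity and Assumption 4 give $\|\theta^0-\theta_U\|^2\le2/\mu$. By (7) and (8) with $B=V=0$,
$$\mathcal L_U(\theta)-\mathcal L_U(\theta_U)\le\frac{2L}\mu\Big(1-\frac\mu{4L}\Big)^T=\frac{2\mu}L\varepsilon_T.$$
Put $r=\|\theta-\theta_{\mathcal P}\|$ and $\pi=\langle\nabla\mathcal L_{\mathcal P}(\theta_{\mathcal P}),\theta-\theta_{\mathcal P}\rangle\ge0$. Strong convexity of $\mathcal L_U$ gives
$$\frac{2\mu}L\varepsilon_T\ge\mathcal L_U(\theta)-\mathcal L_U(\theta_{\mathcal P})\ge\pi-gr+\frac\mu2r^2\ge\pi+\frac\mu4r^2-\frac{g^2}\mu.$$
Since $g^2\le8\tilde\rho G^2/a$, smoothness of $\mathcal L_{\mathcal P}$ yields
$$\mathcal L_{\mathcal P}(\theta)-\mathcal L_{\mathcal P}(\theta_{\mathcal P})\le\pi+\frac L2r^2\le\frac{2L}\mu\Big(\pi+\frac\mu4r^2\Big)\le4\varepsilon_T+\frac{16\Gamma}a.\tag{9}$$

**It survives the safeguard.** We bound three distances. First, (9) and $\Gamma\le\Gamma_\kappa$ give $r^2\le32r_*^2$.

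Second, strong convexity and the optimality conditions at $\theta_{\mathcal P}$ and $\theta_{\mathcal C}$ give
$$\mu\|\theta_{\mathcal P}-\theta_{\mathcal C}\|\le\|\nabla\mathcal L_{\mathcal P}(\theta_{\mathcal C})-\nabla\mathcal L_{\mathcal C}(\theta_{\mathcal C})\|=\frac1h\|\nabla\mathcal L_i(\theta_{\mathcal C})-\nabla\mathcal L_{\mathcal C}(\theta_{\mathcal C})\|\le\frac{\sqrt{h+1}}h\,G.$$
As $(h+1)/h^2\le2\rho\le2\kappa$, we get $\|\theta_{\mathcal P}-\theta_{\mathcal C}\|^2\le2r_*^2$.

Third, the robust aggregate is always within squared distance $\kappa G^2$ of $\nabla\mathcal L_{\mathcal C}$. Applying (8) pathwise with $V=0$ gives
$$\|\theta^{\rm rob}-\theta_{\mathcal C}\|^2\le8r_*^2.\tag{10}$$
Hence $\|\theta-\theta^{\rm rob}\|\le7\sqrt2\,r_*<10r_*$. ∎

### C.5 Proof of Theorem 1

By Fact 2, with probability at least $1-\delta/2$,
$$\sup_\Theta|\mathcal L_i-\mathcal R_i|\le\frac{c_0\beta}{\sqrt m},\qquad\sup_\Theta|\mathcal L_{\mathcal P}-\mathcal R_{\mathcal P}|\le\frac{c_0\beta}{\sqrt{mh}}.\tag{11}$$
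We work on this event, and note that $h\ge(n-f)/2$.

Step 5 ensures $\mathcal L_i(\hat\theta)\le\min_\Theta\mathcal L_i+2c_0\beta/\sqrt m$, so $\mathcal E(\hat\theta)\le4c_0\beta/\sqrt m$. If step 5 rejects $\tilde\theta$, then (11) gives $\mathcal R_i(\theta^{\rm loc})<\mathcal R_i(\tilde\theta)$. Therefore
$$\mathcal E(\hat\theta)\le\min\{4c_0\beta/\sqrt m,\ \mathcal E(\tilde\theta)\}.\tag{12}$$

**Part (a).** Let $a_*=\lceil\max\{\tilde\rho,(\Gamma^2m)^{1/3}\}\rceil$. If $a_*>p$, then $\beta/\sqrt m\le(\Gamma/m)^{1/3}+\sqrt{(\tilde\rho+u)/m}$, and (12) suffices. Otherwise $a_*$ is a level. Let $\theta$ be the model that Lemma 2 provides for it.

We have $|\mathcal R_i-\mathcal R_{\mathcal P}|=\frac{h+1}h|\mathcal R_i-\mathcal R_{\mathcal C}|\le2\Phi$. Together with (11) and Lemma 2, this gives
$$\mathcal E(\theta)\le4\Phi+\frac{2c_0\beta}{\sqrt{mh}}+4\varepsilon_T+\frac{16\Gamma}{a_*}.$$

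The target does not use $S_i$ in steps 1 and 2, and the adversaries are blind. The list at the end of step 2 is therefore independent of $S_i$. By Hoeffding's inequality, every model in it satisfies $|\mathcal L_i-\mathcal R_i|\le\sqrt{(a+u)/m}$, with $a$ its level, except with probability at most
$$\sum_{a\ge1}3ue^a\cdot2e^{-2(a+u)}\le\delta/4.$$
This event covers the whole list, so it does not matter that deletions in step 3 may depend on $S_i$. Since $\theta$ is not deleted, the definition of $\tilde\theta$ gives
$$\mathcal R_i(\tilde\theta)\le\mathcal R_i(\theta)+2\sqrt{(a_*+u)/m}.$$
Finally, $\Gamma/a_*\le(\Gamma/m)^{1/3}$ and $\sqrt{a_*/m}\le(\Gamma/m)^{1/3}+\sqrt{(1+\tilde\rho)/m}$. The failure probabilities total at most $\delta$, and (12) concludes.

**Part (b).** Here $\tilde\rho\le\log2$, so $a=1$ is a level. By Lemma 2, the list is nonempty after step 3, except with probability $\delta/4$. Then (10) gives $\|\tilde\theta-\theta_{\mathcal C}\|\le13r_*$. Since $\nabla\mathcal L_{\mathcal C}(\theta_{\mathcal C})=0$, smoothness gives
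$$\mathcal L_{\mathcal C}(\tilde\theta)-\min_\Theta\mathcal L_{\mathcal C}\le85(\varepsilon_T+\Gamma_\kappa).$$
By (11), $\sup_\Theta|\mathcal L_{\mathcal C}-\mathcal R_i|\le\Phi+2c_0\beta/\sqrt{mh}$. Hence
$$\mathcal E(\tilde\theta)\le2\Phi+\frac{4c_0\beta}{\sqrt{mh}}+85(\varepsilon_T+\Gamma_\kappa),$$
and (12) concludes. ∎

### C.6 Proof of Theorem 2

**Part (a).** Condition on the peers' datasets. The update direction in round $t$ is $\nabla\mathcal R_i(\theta^{t-1})+b_t+\xi_t$, where
$$b_t=(I-P_t)\big(\hat x_t-\nabla\mathcal R_i(\theta^{t-1})\big),\qquad\xi_t=P_t\big(\nabla\ell(\theta^{t-1},z_t)-\nabla\mathcal R_i(\theta^{t-1})\big).$$
The point $z_t$ is first used after the replies of round $t$ have arrived. By blindness, it is independent of $(\theta^{t-1},\hat x_t,P_t)$. By Lemma 1, the hypotheses of Lemma 3 therefore hold for $F=\mathcal R_i$ with
$$V=k\sigma^2,\qquad B^2=2\sup_\Theta\|\nabla\mathcal L_{\mathcal P}-\nabla\mathcal R_i\|^2+2\bar\kappa\sup_\Theta\Lambda_k(\Sigma(\theta))+4\omega.$$
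If $k=d$, we take $B=0$.

Let $\theta_i^*$ minimize $\mathcal R_i$. Put $m_1=m-m_0$ and $r_t^2=\mathbb E\|\theta^{m_0+t}-\theta_i^*\|^2$. Since $m_0\ge m/3$, (8) gives
$$r_0^2\le D^2e^{-\mu m/(12L)}+\frac{8B^2}{\mu^2}+\frac{2V}{\mu L}.$$
For $1\le t\le m_1$, (7) reads
$$\mathbb E\,\mathcal E(\theta^{m_0+t})\le\frac\mu8\big[(t+t_0-2)r_{t-1}^2-(t+t_0)r_t^2\big]+\frac{2B^2}\mu+\frac{4V}{\mu(t+t_0)}.$$
Multiply by $t+t_0-1$ and sum over $t$. The brackets telescope to at most $t_0^2r_0^2$, and the total weight is at least $\max\{m_1t_0,m_1^2/2\}$. By convexity,
$$\mathbb E\,\mathcal E(\bar\theta)\le\frac L{m_1}r_0^2+\frac{2B^2}\mu+\frac{8V}{\mu m_1}\le\zeta_m+\frac{3B^2}\mu+\frac{20V}{\mu m}.$$
The last step uses $m_1\ge m/2\ge8L/\mu$. Now average over the peers' datasets.

**Part (b).** Let $\Xi(\theta)$ have rows $\nabla\mathcal L_j(\theta)-\nabla\mathcal R_j(\theta)$ for $j\in\mathcal P$. These rows are independent, centered, $s$-sub-Gaussian and $2L$-Lipschitz in $\theta$. Take a net of $\Theta$ of radius $s/(L\sqrt h)$ whose size has logarithm $\lesssim d\iota$. Moving $\theta$ to the nearest net point changes $\Xi(\theta)$ by at most $2s$ in operator norm. Fact 3 then gives
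$$\mathbb E\sup_\Theta\|\Xi\|_{\rm op}^2\lesssim s^2(h+d\iota),\qquad\mathbb E\sup_\Theta\|\nabla\mathcal L_{\mathcal P}-\nabla\mathcal R_i\|^2\lesssim\phi^2+\frac{\iota\,ds^2}h.$$
Inequality (6) holds at every $\theta$, with the population gradients in place of the means. For $k<d$, part (a) thus yields
$$\mathbb E\,\mathcal E(\bar\theta)\lesssim\zeta_m+\frac1\mu\Big(\phi^2+\frac{\iota\,ds^2}h+\rho s^2+ks^2+\frac{\rho\Delta^2}{k+1}\Big).$$
For $k=d$, it yields $\zeta_m+20ds^2/\mu$. If $\sqrt\rho\,\Delta/s<d$, apply (3). Otherwise $ds^2$ is the smaller entry of the claimed minimum. ∎

**Choosing $k$ from the data.** In the setting of part (b), let $m\ge32L/\mu$ be even. Run Algorithm 3 on the first half of $S_i$ for $k=d$ and for every $k<d$ such that $k+1$ is a power of two. Synchronize the runs, so that $z_t$ is used only after all replies of round $t$ have arrived. Up to constants, one of these $K\lesssim\log(2d)$ runs attains the bound of part (b) for $m/2$ samples. Among the outputs $\theta_1,\dots,\theta_K$, select the one with the smallest empirical loss $\mathcal L'$ on the second half.

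Condition on the outputs, and put $Z_l=(\mathcal L'-\mathcal R_i)(\theta_l)-(\mathcal L'-\mathcal R_i)(\theta_i^*)$. Integrate the gradient along the segment from $\theta_i^*$ to $\theta_l$ and apply Jensen's inequality. This shows that $Z_l$ is sub-Gaussian with variance proxy $2s^2\|\theta_l-\theta_i^*\|^2\le4s^2\mathcal E(\theta_l)/\mu$. So $W^2=\max_lZ_l^2/\mathcal E(\theta_l)$, with $0/0=0$, has expectation $\lesssim s^2\log(2K)/\mu$. Since $|Z_l|\le(\mathcal E(\theta_l)+W^2)/2$, the selected model has excess risk at most $3\min_l\mathcal E(\theta_l)+2W^2$. ∎

### C.7 Proof of Theorem 3

In every construction, the adversaries generate datasets and then follow the protocol. We may thus give the algorithm all $n$ datasets. We bound its average error under a prior, which also bounds its worst-case error. In the Gaussian instances below, $\nu_i/\mu\in\Theta$, so $\mathcal E(\theta)=\|\mu\theta-\nu_i\|^2/(2\mu)$.

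We use one elementary bound. Let $\tau$ be uniform on $\{\pm1\}^k$, and observe $\gamma\tau+\mathcal N(0,v^2I)$ with $\gamma\le v$. Any guess of a given sign is wrong with probability at least $\Pr(\mathcal N(0,1)>1)>1/7$. Hence every estimator satisfies
$$\mathbb E\|\hat\nu-\gamma\tau\|^2\ge k\gamma^2/7.\tag{13}$$

**A configuration that hides $k$ signs.** Let $1\le k\le\min\{d,f\}$ and $q=\lfloor f/k\rfloor$, so that $f/2\le kq\le f$. Form $2k$ disjoint groups of $q$ peers, indexed by $(l,\pm)$ with $l\le k$. Given $\gamma_0>0$, the data of group $(l,\pm)$ have mean $\pm(h\gamma_0/q)e_l$. The data of all other peers have mean zero.

For $\tau\in\{\pm1\}^k$, the adversaries are the groups $(l,-\tau_l)$ together with $f-kq$ fixed peers of mean zero. There are enough peers because $kq\le f\le h$. The joint law of the peers' data does not depend on $\tau$, and these adversaries are blind. The means of the correct peers satisfy
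$$\frac1h\sum_{j\in\mathcal P}\nu_j=\gamma_0\tau,\qquad\frac1h\sum_{j\in\mathcal P}\|\nu_j\|^2=\frac{kh\gamma_0^2}q\le\frac{2k^2\gamma_0^2}\rho.\tag{14}$$

**Part (a).** We combine three bounds.

First, put $x=\sqrt\rho\,\Delta/s$. Use the configuration above with $k=\min\{d,f,\lceil x\rceil\}$, $\ \gamma_0=s\min\{1,x/(\sqrt2k)\}$ and $\nu_i=\gamma_0\tau$. By (14), Assumption 5 holds with zero discrepancy. Only $S_i$ carries information about $\tau$, so (13) gives squared error at least
$$\frac{s^2}7\min\Big\{k,\frac{x^2}{2k}\Big\}\gtrsim s^2\min\{x^2,x,d,f\}.$$
Here we used $k=1$ when $x\le1$, and $k\le2x$ otherwise.

Second, give all peers mean zero. Let $\nu_i=\gamma\tau$ with $\tau\in\{\pm1\}^d$ and $\gamma=\min\{s,\phi/\sqrt d\}$. Then (13) gives $\min\{ds^2,\phi^2\}/7$.

Third, give all correct clients the mean $\gamma\tau$ with $\tau\in\{\pm1\}^d$ and $\gamma=s/\sqrt{h+1}$, and give the adversaries data of mean zero. Applying (13) to the pooled mean of the correct clients gives $ds^2/(7(h+1))$.

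The largest of these three bounds, divided by $2\mu$, is at least a constant times the claimed one.

**Part (b).** Let $\tau$ be uniform on $\{\pm1\}^d$, $\ \gamma=\min\{s,\Delta\sqrt{\rho/d}\}$ and $\nu_i=\gamma\tau$. Form two disjoint groups of $f$ peers, and let a fair coin decide which group is correct. That group has mean $\gamma\tau/\rho$, and the peers outside both groups have mean zero. Then $\phi=0$, and the heterogeneity is at most $d\gamma^2/\rho\le\Delta^2$.

The adversaries read $S_i$ and draw a fresh $\tau'$ from the conditional law of $\tau$ given $S_i$. They generate Gaussian datasets with mean $\gamma\tau'/\rho$. Given $S_i$, the vectors $\tau$ and $\tau'$ are i.i.d. The coin therefore remains fair given $S_i$, the means of the two groups, and all the peers' data. Every estimator of $\nu_i$ thus has mean squared error at least
$$\frac{\gamma^2}4\mathbb E\|\tau-\tau'\|^2=\frac12\mathbb E\big\|\gamma\tau-\mathbb E[\gamma\tau\mid S_i]\big\|^2\ge\frac{d\gamma^2}{14}=\frac{\min\{ds^2,\rho\Delta^2\}}{14},$$
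where the inequality is (13).

**Part (c).** Put $k=\lfloor(\Gamma^2m)^{1/3}\rfloor$ and $\gamma=\frac14\sqrt{k/m}$. The hypotheses give
$$1\le k\le\min\{p-1,m\},\qquad\gamma\le\frac\rho4,\qquad k\gamma\le\frac\Gamma4,\qquad\gamma\ge\frac{(\Gamma/m)^{1/3}}{4\sqrt2}.$$
Take $d=k$, define $w>0$ by $\mu kw^2=\gamma/4$, and set
$$\Theta=[-w,w]^k,\qquad\ell(\theta,z)=\frac12+\frac\mu2\|\theta\|^2-\frac{\langle\theta,z\rangle}{4w}\quad\text{for }\|z\|_1\le1.$$
Assumptions 1, 3 and 4 hold with $L=\mu$. The loss is affine in $z$, so the pseudo-dimension is at most $k+1\le p$.

The target draws $z=\pm e_l$ with probability $(1\pm\gamma\tau_l)/(2k)$, so its mean is $\gamma\tau/k$. The peers hold point masses, arranged in the configuration above with $\gamma_0=\gamma/k$. Their points have $\ell_1$ norm at most $2\gamma/\rho\le1$. By (14), the correct peers have the same average as the target, so $\Phi=0$.

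To check Assumption 2, let $\bar z_j$ be the sample mean of client $j$. Then $\nabla\mathcal L_j(\theta)=\mu\theta-\bar z_j/(4w)$ and $\|\bar z_i\|\le1$. Also $1/h\le1/(2m)\le8\gamma^2$. Bounding the variance by the second moment and using (14), the heterogeneity is always at most
$$\frac1{16w^2}\Big(\frac{2\gamma^2}\rho+\frac1h\Big)\le\frac{\mu k}{4\gamma}\cdot\frac{10\gamma^2}\rho\le\frac{\mu\Gamma}\rho\le G^2.$$

The excess risk is $\mathcal E(\theta)=\frac\mu2\|\theta-w\tau\|^2$. It never exceeds $\gamma/2$, and each coordinate of $\theta$ with the wrong sign contributes at least $\gamma/(8k)$. Two sign vectors that differ in one coordinate induce laws of $S_i$ with Kullback–Leibler divergence
$$\frac{m\gamma}k\log\frac{1+\gamma}{1-\gamma}\le\frac{4m\gamma^2}k=\frac14.$$
By Pinsker's inequality, under the uniform prior on $\tau$, each sign is wrong with probability at least $1/4$. Hence $\mathbb E\,\mathcal E(\hat\theta)\ge\gamma/32$. Since $\mathcal E\le\gamma/2$, it follows that $\mathcal E(\hat\theta)\ge\gamma/64$ with probability at least $1/32$. ∎
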